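# Local optimality in $L^\infty$ and in $L^2$ for state-constrained elliptic control problems: the role of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semilinear elliptic control problems in dimension $n=2,3$ with a Tikhonov term, continuous control bounds and pointwise state constraints, under the linearized Slater condition. We ask whether growth of the cost of order $q$ in an $L^\infty$-neighborhood of a control persists in an $L^2$-neighborhood. This holds for all such problems exactly when $q<2$ or $q=n=2$. For $n=3$, we construct a Lipschitz control that has quadratic growth in $L^\infty$ but is not even a local solution in $L^2$. We also give conditions on the control which exclude this phenomenon. For $n=2$, a control can have growth of every order $q>2$ in $L^\infty$ without being a local solution in $L^2$.

**Mathematics Subject Classification.** 49K20, 49K40, 35J61.

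**Keywords and phrases.** Optimal control, pointwise state constraints, quadratic growth, two-norm discrepancy, weak and strong local solutions.

## 1. Introduction

Two notions of local solution are in use for state-constrained elliptic control problems, and both occur in the paper of Casas and Tröltzsch [5]. There, local minima are introduced with respect to $L^\infty(\Omega)$, whereas the second-order sufficient condition and the $H^1$-regularity theorem concern local minima with respect to $L^2(\Omega)$. In this paper, we investigate whether the two notions really differ.

Without state constraints they do not, provided that the cost contains a Tikhonov term. Minimizers over shrinking $L^2$-balls obey a projection formula and their adjoint states converge uniformly, so the minimizers converge uniformly too. This is the pattern of the theorem of Brezis and Nirenberg [2] on $H^1$ versus $C^1$ local minimizers. The two-norm discrepancy was removed from the second-order theory of control-constrained problems in [6]. Bayen, Bonnans and Silva [1] characterized quadratic growth for such problems in neighborhoods defined by the uniform norm of the state.

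With state constraints, it is known from [3] that positivity of the second derivative of the Lagrangian on the critical cone gives quadratic growth in $L^2$. However, quadratic growth can also be produced by the curvature of the feasible set; see Kawasaki [9] and the abstract theory of Christof and Wachsmuth [7], which is formulated in one norm. Moreover, uniform convergence is lost. As observed in [5], the control reaches one of its bounds near every atom of the multiplier, however small the atom is, and it can be discontinuous. Adjoint states are bounded for more regular data [4], but boundedness does not give uniform convergence. We are not aware of an earlier comparison of the two notions in this setting.

We work with continuous control bounds and the linearized Slater condition. In dimension two, quadratic growth in $L^\infty$ always implies quadratic growth in $L^2$, even for measurable coefficients, an arbitrary compact constraint set and nonunique multipliers. In dimension three the implication is false. The reason is that a control of amplitude $\varepsilon$ and mass $m$ can change the state by an amount of order $\varepsilon^{1/3}m^{2/3}$, whereas in the plane the amplitude enters only through a logarithm. In our example, local optimality in $L^2$ even depends on a control bound that is nowhere active.

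The implication remains true in dimension three if the control is continuous and, on the active set, avoids the control bound that pushes the state against its constraint. Finally, we show that the planar result fails for every order of growth larger than two.

## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded domain with Lipschitz boundary $\Gamma$. Let $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ be uniformly elliptic, with $a_{ij}\in L^\infty(\Omega)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|=\|\cdot\|_2$. The state $y_u$ solves
$$Ay+a_0(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,$$
and the control problem is
$$
\text{(P)}\quad\begin{cases}
\min J(u)=I(u)+\dfrac N2\|u\|^2,\qquad I(u)=\displaystyle\int_\Omega L(x,y_u)\,dx,\\[1mm]
u\in\mathcal U=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},\\[1mm]
F(u):=g(\cdot,y_u)\in\mathcal Y=\{z\in C(K):a\le z\le b\}.
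\end{cases}
$$
Throughout, $\bar u$ is a feasible control with state $\bar y$. We make the following assumptions.

**(A1)** $N>0$, and $\alpha,\beta\in C(\bar\Omega)$ satisfy $\alpha\le\beta$.

**(A2)** $a_0$ and $L$ are Carathéodory functions of class $C^2$ in $y$, with $\partial_ya_0\ge0$. We have $a_0(\cdot,0),\partial_yL(\cdot,0)\in L^2(\Omega)$, $L(\cdot,0)\in L^1(\Omega)$ and $\partial_ya_0(\cdot,0)\in L^\infty(\Omega)$. For $y$ in bounded sets, $\partial_y^2a_0$ and $\partial_y^2L$ are bounded and Lipschitz in $y$, uniformly in $x$.

**(A3)** $K\subset\bar\Omega$ is compact, and $g,\partial_yg,\partial_y^2g$ are continuous on $K\times\mathbb R$. The functions $a,b\in C(K)$ satisfy $a<b$ on $K$ and $a<g(\cdot,0)<b$ on $K\cap\Gamma$.

**(A4)** There is $u_0\in\mathcal U$ with $a<F(\bar u)+F'(\bar u)(u_0-\bar u)<b$ on $K$.

Under (A1)–(A3), the mappings $I$ and $F$ are of class $C^2$ on $L^2(\Omega)$; see [5, Section 3].

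**Definition 2.1.** Let $q\ge1$ and $p\in\{2,\infty\}$. We say that $\bar u$ has *growth of order $q$ in $L^p$* if there are $\varepsilon,\delta>0$ such that
$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|^q\quad\text{for all feasible }u\text{ with }\|u-\bar u\|_p\le\varepsilon .$$
If this holds with $\delta=0$, then $\bar u$ is a *local solution in $L^p$*.

Let $K_a$ and $K_b$ be the sets where $F(\bar u)=a$ and $F(\bar u)=b$, and put $K_0=K_a\cup K_b$. By (A4), $\partial_yg(\cdot,\bar y)\ne0$ on $K_0$. Hence
$$K^+=\big(K_b\cap\{\partial_yg(\cdot,\bar y)>0\}\big)\cup\big(K_a\cap\{\partial_yg(\cdot,\bar y)<0\}\big),\qquad K^-=K_0\setminus K^+$$
are disjoint compact subsets of $\Omega$. If $g(x,y)=y$, then $K^+=K_b$ and $K^-=K_a$.

Let $S$ be the solution operator of $A$ with homogeneous Dirichlet conditions. Both $S$ and $S^*$ map $L^2(\Omega)$ boundedly into a Hölder space on $\bar\Omega$. For $u,u+v\in\mathcal U$, the difference $z=y_{u+v}-y_u$ solves $(A+c)(z-Sv)=-cSv$ with a uniformly bounded $c\ge0$. Therefore $\|z\|_\infty\le C\|Sv\|_\infty$, and Taylor expansion gives
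$$|I(u+v)-I(u)-I'(u)v|+\|F(u+v)-F(u)-F'(u)v\|_{C(K)}\le C\|Sv\|_\infty^2.\tag{2.1}$$

**Lemma 2.2.** *Assume (A1)–(A4). For every $u\in\mathcal U$ sufficiently close to $\bar u$ in $L^2(\Omega)$, there is a feasible $\hat u$ with $\|\hat u-u\|_\infty\le C\operatorname{dist}(F(u),\mathcal Y)$.*

*Proof.* Put $e=\operatorname{dist}(F(u),\mathcal Y)$, which is small. The function $F(u)+F'(u)(u_0-u)$ satisfies both bounds with a margin $\rho>0$ independent of $u$. Hence $F(u+\theta(u_0-u))$ satisfies them with margin $\theta\rho-e-C\theta^2$. Take $\theta=2e/\rho$. □

We also need some classical facts from [10] and [8, Chapter 8]. Let $\nu\ge0$ be a measure with compact support in $\Omega$, and let $\pi=S^*\nu\ge0$ be the solution by transposition of $A^*\pi=\nu$.

- $\|\pi\|_p\le C_p\|\nu\|$ for $p<n/(n-2)$, that is, for all finite $p$ if $n=2$. Weak\* convergence of measures supported in a fixed compact subset of $\Omega$ implies convergence of the potentials in $L^2(\Omega)$.
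- On the part of $\bar\Omega$ at a fixed distance from $\operatorname{supp}\nu$, a Hölder norm of $\pi$ is bounded by $C\|\nu\|$.
- For every $M>0$, $\min(\pi,M)$ is a supersolution of $A^*$ in $H_0^1(\Omega)$. This follows by smoothing $\nu$, since the energy of the truncation is at most $CM\|\nu\|$.

## 3. From $L^\infty$-neighborhoods to $L^2$-neighborhoods

**Theorem 3.1.** *Assume (A1)–(A4) and let $\bar u$ have growth of order $q$ in $L^\infty$. Then $\bar u$ has growth of order $q$ in $L^2$ in each of the following cases:*

1. *$q<2$;*
2. *$q=2$ and $n=2$;*
3. *$q=2$, $n=3$, $\bar u\in C(\bar\Omega)$, $\bar u<\beta$ on $K^+$ and $\bar u>\alpha$ on $K^-$.*

**Remark 3.2.** The growth inequality then holds, with new constants, for all feasible $u$ such that $\|y_u-\bar y\|_\infty$ is small. Indeed, if $u_k\in\mathcal U$, $y_{u_k}\to\bar y$ uniformly and $J(u_k)\le J(\bar u)+o(1)$, then $u_k\rightharpoonup\bar u$ and $\limsup\|u_k\|\le\|\bar u\|$. Thus $u_k\to\bar u$ in $L^2(\Omega)$. In particular, weak and strong quadratic growth are equivalent in the plane.

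*Proof of Theorem 3.1.* Let the growth inequality hold with constant $\delta$ in the $L^\infty$-ball of radius $2\varepsilon$. The first step settles case (1). In the other cases, we approximate a competitor by the solution of a convex problem posed in an $L^\infty$-ball. We then show that this additional constraint is binding only on a negligible set.

*Step 1: The case $q<2$.* Fix $\theta\in(0,1)$ with $\theta\|\beta-\alpha\|_\infty\le\varepsilon$. Let $u$ be feasible, with $t=\|u-\bar u\|$ small. By (2.1), the control $\bar u+\theta(u-\bar u)$ violates the state constraints by $O(t^2)$. Lemma 2.2 gives a feasible $\hat u$ at $L^\infty$-distance $O(t^2)$ from it. Hence
$$\delta(\theta t/2)^q\le J(\hat u)-J(\bar u)=\theta\,(J(u)-J(\bar u))+O(t^2),$$
which proves the claim.

*Step 2: Auxiliary convex problems.* From now on $q=2$. Suppose that there are feasible $u_k\neq\bar u$ with
$$t_k=\|u_k-\bar u\|\to0,\qquad J(u_k)\le J(\bar u)+o(t_k^2).\tag{3.1}$$
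Put $\mathcal U_\varepsilon=\{u\in\mathcal U:|u-\bar u|\le\varepsilon\}$, $F_k(u)=F(u_k)+F'(u_k)(u-u_k)$ and
$$m_k(u)=J'(u_k)(u-u_k)+\frac N2\|u-u_k\|^2+\frac\Lambda2\|S(u-u_k)\|^2,$$
where $\Lambda>0$ will be fixed in Step 3. We minimize $m_k$ over all $u\in\mathcal U_\varepsilon$ with $F_k(u)\in\mathcal Y$.

For small fixed $\theta>0$ and large $k$, the control $u^\theta=\bar u+\theta(u_0-\bar u)$ is a Slater point of this problem, with a margin independent of $k$. Therefore there are a unique solution $\tilde u_k$ and a measure $\mu_k$ on $K$ such that
$$\langle\mu_k,z-F_k(\tilde u_k)\rangle\le0\quad\forall z\in\mathcal Y,\qquad\int_\Omega(\tilde u_k-p_k)(u-\tilde u_k)\,dx\ge0\quad\forall u\in\mathcal U_\varepsilon.\tag{3.2}$$
Here $p_k$ is defined by $N(\tilde u_k-p_k)=m_k'(\tilde u_k)+F'(u_k)^*\mu_k$. Inserting $u=u^\theta$ shows that the measures $\mu_k$ are bounded.

We claim that $\tilde u_k\to\bar u$ in $L^2(\Omega)$. Any weak limit point $u^*$ satisfies $F(\bar u)+F'(\bar u)(u^*-\bar u)\in\mathcal Y$. Local optimality and Lemma 2.2, applied along the segment from $\bar u$ to $u^*$, give $J'(\bar u)(u^*-\bar u)\ge0$. Hence
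$$\limsup_k\tfrac N2\|\tilde u_k-u_k\|^2\le\limsup_k m_k(\tilde u_k)\le\lim_k m_k(u^\theta)=O(\theta),$$
and we let $\theta\to0$.

*Step 3: Reduction to an integral estimate.* Put
$$s_k=\|\tilde u_k-\bar u\|,\qquad d_k=\|\tilde u_k-u_k\|,\qquad E_k=\{\tilde u_k\ne\operatorname{Proj}_{[\alpha,\beta]}p_k\}.$$
By (3.2),
$$\tilde u_k-\bar u=\operatorname{Proj}_{[-\varepsilon,\varepsilon]}\big(\operatorname{Proj}_{[\alpha,\beta]}p_k-\bar u\big).\tag{3.3}$$
On $E_k$ we have $|\tilde u_k-\bar u|=\varepsilon<|p_k-\bar u|$ and $|\tilde u_k-p_k|\le|p_k-\bar u|$. We shall prove, for a subsequence, that
$$R_k:=\int_{E_k}|p_k-\bar u|\,dx=o(s_k^2).\tag{3.4}$$

Let us first show that this is enough. Outside $E_k$ we have $(\tilde u_k-p_k)(u_k-\tilde u_k)\ge0$. Since $F_k(u_k)\in\mathcal Y$, it follows that $m_k'(\tilde u_k)(u_k-\tilde u_k)\ge-CR_k$. As $m_k(u_k)=0$, strong convexity yields
$$m_k(\tilde u_k)\le CR_k-\tfrac N2d_k^2.$$
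By (2.1) and Lemma 2.2, there is a feasible $\hat u_k$ with $\|\hat u_k-\tilde u_k\|_\infty\le Cd_k^2$ and
$$J(\hat u_k)\le J(u_k)+m_k(\tilde u_k)+C_1\|S(\tilde u_k-u_k)\|_\infty^2-\tfrac\Lambda2\|S(\tilde u_k-u_k)\|^2,$$
where $C_1$ does not depend on $\Lambda$. The operator $S:L^2(\Omega)\to C(\bar\Omega)$ is compact. By Ehrling's lemma we can therefore fix $\Lambda$ such that $C_1\|Sv\|_\infty^2\le\frac N4\|v\|^2+\frac\Lambda2\|Sv\|^2$ for all $v$.

For large $k$ we have $\|\hat u_k-\bar u\|_\infty\le2\varepsilon$. The growth inequality at $\hat u_k$, together with (3.1) and (3.4), gives
$$\tfrac\delta2s_k^2+\tfrac N4d_k^2\le o(t_k^2+s_k^2+d_k^2).$$
This contradicts $0<t_k\le s_k+d_k$. It remains to prove (3.4). We may assume $s_k>0$, since otherwise $E_k$ is a null set.

*Step 4: The structure of $p_k$.* The adjoint equation shows that $-NA^*p_k=f_k+\nu_k$, where $\nu_k=\partial_yg(\cdot,y_{u_k})\mu_k$ and $f_k$ is bounded in $L^2(\Omega)$. The zero-order term has been included in $f_k$. Thus
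$$p_k=r_k-\pi_k^++\pi_k^-,\qquad\pi_k^\pm=S^*\nu_k^\pm/N,$$
with $r_k$ bounded in a Hölder space.

Since $F_k(\tilde u_k)\to F(\bar u)$ uniformly, (3.2) shows that $\nu_k^\pm$ is supported in any given neighborhood of $K^\pm$ for large $k$. For a subsequence, $p_k$ converges to a function $p=r-\pi^++\pi^-$ of the same form. The convergence holds in $L^2(\Omega)$, and uniformly outside every neighborhood of $K_0$.

Passing to the limit in (3.3) gives $\bar u=\operatorname{Proj}_{[\alpha,\beta]}p$. Consequently, $E_k$ lies in any given neighborhood of $K_0$ for large $k$.

*Step 5: Proof of (3.4) for $n=2$.* Fix neighborhoods $V^\pm$ of $K^\pm$ whose closures are disjoint and contained in $\Omega$. For large $k$, the functions $r_k+\pi_k^-$ are uniformly bounded and equicontinuous on $V^+$. Hence, on $V^+$, we may replace $\pi_k^+$ in (3.3) by $w=\min(\pi_k^+,M)$, with $M$ independent of $k$. The same applies to $\bar u=\operatorname{Proj}_{[\alpha,\beta]}p$, and, with the signs exchanged, on $V^-$.

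Testing the supersolution $w$ with $\eta^2(M-w)$ gives $\int\eta^2|\nabla w|^2\le CM^2\int|\nabla\eta|^2$. Let $Q\subset V^\pm$ be a square of small side $\ell$. A logarithmic cutoff between the radii $\ell$ and $\sqrt\ell$ yields
$$\int_Q|\nabla w|^2\,dx\le\frac{C}{\log(1/\ell)}.$$
Let $w_Q$ be the mean of $w$ on $Q$. Trudinger's inequality [8, Theorem 7.15], after extension and scaling, then gives
$$|\{x\in Q:|w-w_Q|>s\}|\le c_1|Q|\exp\big(-c_2s^2/\|\nabla w\|_{L^2(Q)}^2\big)\le c_1|Q|\,\ell^{cs^2}.$$
By (3.3), $\tilde u_k-\bar u$ is a Lipschitz function of two such truncations and of equicontinuous functions. Hence there is $\sigma>0$ such that, for all small $\ell$ and large $k$, each such square admits a constant $c_Q$ with
$$|\{x\in Q:|\tilde u_k-\bar u-c_Q|>\varepsilon/4\}|\le\ell^\sigma|Q|.\tag{3.5}$$

Consider a grid of squares of side $\ell_k=4s_k/\varepsilon$ and its dyadic refinements. Call a square $Q$ *heavy* if $|E_k\cap Q|>\ell_k^\sigma|Q|$. For large $k$, a heavy square lies in $V^+$ or $V^-$, and (3.5) forces $|c_Q|\ge3\varepsilon/4$. Therefore $|\tilde u_k-\bar u|\ge\varepsilon/2$ on at least half of $Q$, and
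$$\int_Q|\tilde u_k-\bar u|^2\,dx\ge\varepsilon^2|Q|/8.$$

In particular, no square of the initial grid is heavy. The maximal heavy squares are disjoint, cover almost all of $E_k$, and satisfy $|E_k\cap Q|\le4\ell_k^\sigma|Q|$ because their parents are not heavy. Summation gives $|E_k|\le Cs_k^{2+\sigma}$. Since $p_k$ is bounded in every $L^j(\Omega)$ with $j<\infty$, Hölder's inequality proves (3.4).

*Step 6: Proof of (3.4) for $n=3$.* We treat the part $E_k^+$ of $E_k$ near $K^+$; the other part is symmetric. Choose open sets $K^+\subset V'\Subset V\Subset\Omega\setminus K^-$ with $\bar u<\beta$ on $V$. On $V$ we have
$$\psi_k:=\bar u-p_k=\pi_k^++\rho_k,$$
where the $\rho_k$ have a common modulus of continuity $\omega$. Moreover, $\psi_k\to\bar u-p\ge0$ in $L^2(V)$.

The function $\max(-\pi_k^+-\rho_k(x_0),0)$ is a subsolution. For $x_0\in V'$ and small $R$, the local maximum estimate [8, Theorem 8.17] gives
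$$\sup_{B_R(x_0)}(-\psi_k)\le C\big(R^{-3/2}\|\min(\psi_k,0)\|_{L^2(V)}+\omega(2R)\big).$$
Hence $\min(\psi_k,0)\to0$ uniformly on $V'$. For large $k$, it follows that $\psi_k>\varepsilon$ and $\bar u-\alpha>\varepsilon$ on $E_k^+$.

By continuity, there is $R_0>0$ such that $B_{R_0}(x)\subset V'$ and $\bar u-\alpha>\varepsilon/2$ on $B_{R_0}(x)$ for all $x\in E_k^+$. Fix $\lambda\in(0,\varepsilon/2)$. On these balls, $\psi_k>\lambda$ implies $\bar u-\tilde u_k\ge\lambda$. So $\{\psi_k>\lambda\}$ has measure at most $s_k^2/\lambda^2$ in their union.

For large $k$, almost every $x\in E_k^+$ is therefore the center of a ball of radius less than $R_0$ in which $\{\psi_k>\lambda\}$ has density exactly $1/2$. Vitali's lemma selects disjoint balls $B_j$ of this kind, with centers $x_j$, such that the balls $5B_j$ cover almost all of $E_k^+$. We have $\sum_j|B_j|\le2s_k^2/\lambda^2$.

For large $k$, we have $\psi_k\ge-\lambda/2$ and $|\rho_k-\rho_k(x_j)|\le\lambda/2$ on $20B_j$. Thus $h=\pi_k^++\rho_k(x_j)+\lambda$ is nonnegative on $20B_j$, and $\inf_{B_j}h\le3\lambda$. The weak Harnack inequality [8, Theorem 8.18] holds for all exponents below $3$. Applying it to the truncations of $h$, we get
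$$\int_{5B_j}|\psi_k|^{5/2}\,dx\le C\lambda^{5/2}|B_j|.$$
Hence $\int_{E_k^+}\psi_k\le C\varepsilon^{-3/2}\lambda^{1/2}s_k^2$ for large $k$. Since $\lambda$ is arbitrary, (3.4) follows. □

## 4. A family of model problems

Both counterexamples are built on the following data. Let $B_R$ be the ball of radius $R$ about the origin, and set
$$\Omega=B_2,\quad A=-\Delta,\quad a_0=0,\quad N=1,\quad\alpha=-1,\quad\beta=3,\quad g(x,y)=y,\quad a=-2.$$
The lower state bound is never active. We take $\bar u=\min(3,4-|x|^2)$. The state $\bar y=S\bar u$ belongs to $C^2(\bar\Omega)$ and is a polynomial in $B_1$.

For $0<r\le1/16$, let $\Sigma=\{x_n=0,\ |x|\le r\}$. If $n=3$, let $\bar\mu$ be the surface measure on $\Sigma$. If $n=2$, let $\bar\mu=4\pi\nu$, where $d\nu=dx_1/(\pi\sqrt{r^2-x_1^2})$ on $\Sigma$. Let $P$ be the Newtonian potential of $\bar\mu$, shifted by a constant so that $\max P=0$. It is continuous.

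Choose a radial $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{3/4}$. Define
$$\bar\varphi=\zeta(P-4)+(1-\zeta)(|x|^2-4),\qquad f=-\Delta\bar\varphi-\bar\mu\in C^\infty(\bar\Omega),\qquad d=\bar\varphi+\bar u.$$
Then $d=P-1$ in $B_{3/4}$, $d\le|x|^2-1$ in $B_1$, and $d=0$ outside $B_1$.

Fix a radial $\chi\in C_c^\infty(B_{1/2})$ with $\chi\ge0$ and $\chi\not\equiv0$. Put
$$L(x,y)=f(x)y-\tfrac\kappa2\chi(x)(y-\bar y(x))^2,\qquad b=\bar y+\gamma .$$
The constant $\kappa$ is chosen below. The set $K\supset\Sigma$ and the continuous function $\gamma\ge0$ will be specified later, with $\gamma=0$ on $\Sigma$ and $\gamma>0$ on $\Gamma$.

Assumptions (A1)–(A4) hold, with $u_0=\bar u-1$. A control $\bar u+w\in\mathcal U$ is feasible if and only if $Sw\le\gamma$ on $K$, and
$$\Phi(w):=J(\bar u+w)-J(\bar u)=\int_\Omega dw\,dx-\int Sw\,d\bar\mu+\tfrac12Q(w),\tag{4.1}$$
where $Q(w)=\|w\|^2-\kappa\int_\Omega\chi(Sw)^2dx$. For feasible $\bar u+w$, we have $w\le0$ in $B_1$ and $Sw\le0$ on $\Sigma$. So the first two terms in (4.1) are nonnegative.

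Let us diagonalize $Q$ on $H=L^2(\Omega\setminus B_1)$, whose elements are extended by zero. If $v=v_1(|x|)Y(x/|x|)$, with $Y$ a spherical harmonic of degree $m$, then in $B_1$
$$Sv=|x|^mY(x/|x|)\int_1^2g_m(s)v_1(s)s^{n-1}ds,\qquad g_m(s)=\int_s^2\rho^{1-n}(s/\rho^2)^m\,d\rho.$$
Hence the form $\int\chi(Sv)^2$ has the eigenfunctions $g_mY$, with eigenvalues
$$e_m=\int_0^{1/2}\chi(s)s^{2m+n-1}ds\int_1^2g_m(s)^2s^{n-1}ds,$$
and it vanishes on their orthogonal complement. Since $g_{m+1}\le g_m$, we have $e_{m+1}\le e_m/4$. We set $\kappa=2/e_1$.

Let $v_*$ be the multiple of $g_1(|x|)x_n/|x|$ with $Sv_*=x_n$ in $B_1$, and put $\theta=\|v_*\|^2$. On the subspace $H_o$ of functions that are odd in $x_n$, the form $Q$ has the simple eigenvalue $-1$, with eigenfunction $v_*$. The rest of its spectrum lies in $[1/2,1]$. With $\nabla'=(\partial_1,\dots,\partial_{n-1})$, we obtain
$$Q(v)\ge\begin{cases}\frac12\|v\|^2-\frac32\theta\,(\partial_nSv(0))^2&\text{if }v\in H\text{ is odd in }x_n,\\[1mm]\frac12\|v\|^2-C\big(|Sv(0)|^2+|\nabla'Sv(0)|^2\big)&\text{if }v\in H\text{ is even in }x_n.\end{cases}\tag{4.2}$$

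For $w\in L^2(\Omega)$ we write $w=w_0+w_1+v$, where the three terms are the restrictions of $w$ to $B_{3/4}$, $B_1\setminus B_{3/4}$ and $\Omega\setminus B_1$. We denote by $v_o$ the odd part of $v$. The function $h=S(w_1+v)$ is harmonic in $B_{3/4}$ and satisfies $\|h\|_\infty\le C\|w\|$.

**Lemma 4.1.** *Let $\bar u+w$ be feasible, let $t=\|w\|>0$ be sufficiently small, and suppose that $\Phi(w)\le t^2/8$. Then*
$$\|w_0\|_1\le Ct^2,\qquad\|w_1\|_1\le Ct^{4/3},\qquad|h(0)|\le Ct^{3/2},\qquad|\partial_nh(0)|\ge\frac t{3\sqrt\theta},$$
$$Q(w)\ge\|w_0\|^2+Q(v_o)-Ct^{7/3}.$$

*Proof.* By (4.1), $\int|dw|\,dx+\int|Sw|\,d\bar\mu\le Ct^2$. This gives the bound on $w_0$. Splitting at $|x|=1-t^{2/3}$, and using the Cauchy–Schwarz inequality on the outer shell, gives the bound on $w_1$.

Since $S^*\bar\mu$ is bounded, we have $\int|Sw_0|\,d\bar\mu\le Ct^2$, and hence $\int|h|\,d\bar\mu\le Ct^2$. The density of $\bar\mu$ on $\Sigma$ is bounded below, and $|D^2h|\le Ct$ in $B_{1/2}$. Comparing $h$ with its affine Taylor polynomial on $\Sigma\cap B_\rho$, where $\rho=t^{1/4}$, we find
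$$|h(0)|+\rho|\nabla'h(0)|\le C(\rho^{1-n}t^2+t\rho^2)\le Ct^{3/2}.$$

The operator $S$ is bounded from $L^1(\Omega)$ to $L^2(\Omega)$. Thus $\|Sw-Sv\|\le Ct^{4/3}$, and the values and gradients of $h$ and $Sv$ at $0$ differ by $O(t^{4/3})$. From (4.2) we deduce
$$Q(w)\ge\|w_0\|^2+\|w_1\|^2+\tfrac12\|v-v_o\|^2+Q(v_o)-Ct^{7/3}.$$
The right-hand side is at least $\frac12t^2-\frac32\theta(\partial_nh(0))^2-Ct^{7/3}$. Since $Q(w)\le2\Phi(w)\le t^2/4$, the remaining estimate follows. □

Next we describe the competitors. Let $v_0$ be the multiple of $1_{\Omega\setminus B_1}$ with $Sv_0=1$ in $B_1$. For a bounded $V\in H_o$ and small $\tau>0$, consider
$$w=\tau V1_{\{|x|>1+\sqrt\tau\}}-\eta v_0-\omega.\tag{4.3}$$
Here $\eta\ge0$ is a number, $\omega:\Omega\to[0,1]$ is supported in $B_{3/4}$, and $\eta+\|\omega\|_1=O(\tau^2)$. Since $\beta-\bar u=|x|^2-1$ outside $B_1$, we have $\bar u+w\in\mathcal U$. The state of the first term in (4.3) is odd, so it vanishes on $\Sigma$. Therefore
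$$\begin{aligned}Q(w)&=\|\omega\|^2+\tau^2Q(V)+O(\tau^{5/2}),\\ \Phi(w)&=\eta\,\bar\mu(\Sigma)+\tfrac12\tau^2Q(V)+O(\|\omega\|_1+\tau^{5/2}).\end{aligned}\tag{4.4}$$

## 5. A counterexample in dimension three

Let $n=3$ and $r=1/16$. With $\mathbf e=(0,0,1)$, put
$$K_*=\Sigma\cup\{\pm2^{-j}\mathbf e:j\ge2\}.$$
Let $\varrho$ be a regularized distance to $K_*$ [11, Chapter VI, Theorem 2], normalized so that $\operatorname{dist}(\cdot,K_*)\le\varrho\le C\operatorname{dist}(\cdot,K_*)$. Then $\varrho^2\in C^{1,1}(\bar\Omega)$. We set $\gamma=M(x_3^4+\varrho^2)$.

**Theorem 5.1.** *Let $M$ be sufficiently large, and let $K$ be any compact set with $K_*\subset K\subset\bar\Omega$. Then $\bar u$ has quadratic growth in $L^\infty$, but it is not a local solution in $L^2$.*

In this example the state equation is linear, $L$ is smooth, the control bounds are constant, and $\bar u$ is Lipschitz. For $K=K_*$ the bound $b$ is a polynomial, and for $K=\bar\Omega$ it is of class $C^{1,1}$. The only hypothesis of Theorem 3.1(3) that fails is $\bar u<\beta$ on $K^+=\Sigma$.

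*Proof. Step 1: Quadratic growth in $L^\infty$.* Let $w$ be as in Lemma 4.1 and put $\tau=\partial_3h(0)$. Then $|\tau|$ is comparable to $t$. Choose $\ell=2^{-j}$ with $|\tau|/16<M\ell^3\le|\tau|/2$, and let $x=\operatorname{sign}(\tau)\,\ell\mathbf e\in K_*$. Taylor expansion gives
$$h(x)-\gamma(x)\ge\tfrac12|\tau|\ell-Ct^{3/2}-Ct\ell^2\ge ct^{4/3}.$$
On the other hand, feasibility requires
$$h(x)-\gamma(x)\le\int_\Omega\frac{|w_0(y)|}{4\pi|x-y|}\,dy\le C\|w_0\|_\infty^{1/3}\|w_0\|_1^{2/3}\le C\|w_0\|_\infty^{1/3}t^{4/3}.$$
Thus $\|w_0\|_\infty$ is bounded below by a positive constant. Consequently, $\Phi(w)\ge\|w\|^2/8$ whenever $\bar u+w$ is feasible and $\|w\|_\infty$ is small.

*Step 2: Failure of local optimality in $L^2$.* Let $M\ge1$. In (4.3) take $V=v_*$, $\eta=\tau^2/M$ and $\omega=1_E$. Here $E$ is the union of the balls with center $\ell\mathbf e$ and radius $\sqrt{6\tau\ell}$, over all $\ell=2^{-j}$ with $M\ell^3<8\tau$. Summing a geometric series gives $|E|\le CM^{-1/2}\tau^2$ with an absolute constant $C$. By (4.4),
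$$\Phi(w)\le\big(CM^{-1/2}-\theta/2\big)\tau^2+O(\tau^{5/2}).$$
This is negative if $M$ is large and $\tau$ is small. Also $\|w\|\to0$ as $\tau\to0$.

It remains to check that $z=Sw\le\gamma$. Outside $B_1$ this holds for small $\tau$, because $\gamma$ is bounded away from zero there. In $B_1$ we have $z=\tau'x_3-\eta-S\omega$ with $0<\tau'\le\tau$, so only points with $x_3>0$ matter.

Let $x^*$ be a point of $K_*$ nearest to $x$, and put $R=|x-x^*|$. Note that $\tau R-\eta\le MR^2/4$. There are three cases.

- If $x_3^*\le0$, then $z(x)\le\tau R-\eta\le MR^2$.
- If $x^*=\ell\mathbf e$ with $M\ell^3<8\tau$, the maximum principle gives $S\omega(x)\ge\tau\ell-R^2/6$. Hence $z(x)\le\tau R-\eta+R^2/6\le MR^2$.
- If $x^*=\ell\mathbf e$ with $M\ell^3\ge8\tau$, then $|x-x^*|\le|x|$ implies $x_3\ge\ell/2$. Hence $z(x)\le\tau x_3\le Mx_3^4$.

In every case $z(x)\le\gamma(x)$. □

**Remark 5.2.** Step 1 uses only the smallness of $t$ and of $\|w_0\|_\infty$, and $w_0\le0$. Therefore $\bar u$ has quadratic growth in $L^2$ if $\alpha=-1$ is replaced by $\bar u-\varepsilon$ with small $\varepsilon>0$. Neither of these lower bounds is active at any point. Thus, in dimension three, a characterization of quadratic growth in $L^2$ for the whole class (P) must take inactive control bounds into account.

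We do not know whether an example exists with $K=\bar\Omega$ and $b\in C^\infty(\bar\Omega)$, or whether the continuity of $\bar u$ can be dropped in Theorem 3.1(3).

## 6. On the order of growth in dimension two

**Theorem 6.1.** *Let $n=2$ and $K=\bar\Omega$. One can choose $r$ and a Lipschitz function $\gamma$ in Section 4 so that $\bar u$ has growth of every order $q>2$ in $L^\infty$, but is not a local solution in $L^2$.*

The idea is to replace half of $\bar\mu$ by a Gauss quadrature rule. This is almost invisible from a distance, but the atoms create spikes in the control which are forbidden in a small $L^\infty$-ball.

*Proof.* We identify $\mathbb R^2$ with $\mathbb C$ and write $U_\sigma(x)=-\int\log|x-y|\,d\sigma(y)$. Put $U_0=\log(2/r)$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $\nu_k$ give mass $1/k$ to each zero of $T_k(x/r)$.

We use the following classical facts. The measures $\nu$ and $\nu_k$ agree on polynomials of degree less than $2k$. Moreover, with $\xi=x/r$,
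$$U_\nu=U_0-\log\big|\xi+\sqrt{\xi^2-1}\big|,\qquad U_{\nu_k}=U_0-\tfrac1k\log|2T_k(\xi)|.$$
In particular, $U_\nu$ is Hölder continuous with exponent $1/2$, and $U_\nu\le U_0$ with equality on $\Sigma$. Hence $P=2(U_\nu-U_0)$.

*Step 1: The direction of descent.* Define $l(v)=\int\partial_2Sv\,d\nu$, and identify $l$ with an element of $H_o$. Let $\mathcal Q$ be the invertible operator that represents $Q$ on $H_o$. As $r\to0$, $l$ converges to the functional $v\mapsto\partial_2Sv(0)$, which is represented by $v_*/\theta$. Therefore
$$V:=\frac{\mathcal Q^{-1}l}{l(\mathcal Q^{-1}l)}\to v_*,\qquad\vartheta:=-Q(V)\to\theta.$$
The function $V$ is bounded, since $V=\kappa S(\chi SV)-\vartheta l$ in $\Omega\setminus B_1$.

We have $l(V)=1$, and $\ker l$ is $Q$-orthogonal to $V$. As $Q$ has only one negative direction in $H_o$, it is nonnegative on $H_o\cap\ker l$ for small $r$. Hence
$$Q(v)\ge-\vartheta\,l(v)^2\qquad\forall v\in H_o.\tag{6.1}$$
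Also $\partial_2SV\to1$ uniformly in $B_{1/2}$ as $r\to0$. We fix a small $r$ and put $c_0=\vartheta/(4\pi)$.

*Step 2: The competitors.* Let $\tau_k=k^2e^{-k}$ and
$$\Psi_k(x)=-1-\tfrac1k\log\big|2T_k\big((x-ic_0\tau_k)/r\big)\big|.$$
Define $\omega_k=\operatorname{Proj}_{[0,1]}\Psi_k$ and $E_k=\{\Psi_k\ge-k^{-1}\log2\}$.

At each zero of $T_k$ we have $|T_k'|\ge k$. The partial fraction expansion of $1/T_k$ then shows that $|T_k(\xi)|$ is at least the distance from $\xi$ to the set of zeros. So $E_k$ is covered by $k$ discs of radius $re^{-k}$ with centers on $\Sigma+ic_0\tau_k$. Consequently,
$$|E_k|\le\tau_k^2/k^3,\qquad\|S\omega_k\|_\infty\le C\tau_k^2/k^2.$$

Conversely, let $\xi_0$ be a zero of $T_k$ nearest to the origin. The formula $T_k(\xi)=\cos(k\arccos\xi)$ gives $|T_k(\xi)|\le Ck|\xi-\xi_0|$ for $|\xi-\xi_0|\le1/k$. For fixed $\varepsilon>0$ and large $k$, it follows that
$$|\{\Psi_k\ge2\varepsilon\}|\ge ck^{-2}e^{-2k(1+2\varepsilon)}\ge\tau_k^{2+5\varepsilon}.\tag{6.2}$$

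Let $W_k$ be the function (4.3) with $\tau=\tau_k$, $\omega=\omega_k$ and $\eta=\eta_k$. By (4.4) and the intermediate value theorem, for large $k$ we can choose $\eta_k$ such that
$$\Phi(W_k)=-\tau_k^3,\qquad\eta_k=\tfrac12c_0\tau_k^2+o(\tau_k^2).$$
Put $z_k=SW_k$ and, for a large $k_0$, define
$$\gamma(x)=\max\{|x|-\tfrac12,0\}+\max\Big\{0,\ \sup_{k\ge k_0}z_k(x_1,x_2),\ \sup_{k\ge k_0}z_k(x_1,-x_2)\Big\}.$$
The $z_k$ are bounded in $C^1(\bar\Omega)$ and negative on $\Sigma$. So $\gamma$ is Lipschitz and vanishes on $\Sigma$.

Each control $\bar u+W_k$, $k\ge k_0$, is feasible, and $\|W_k\|\to0$. Hence $\bar u$ is not a local solution in $L^2$.

*Step 3: The bound near $\Sigma$.* Take $r$ small enough and then $k_0$ large enough. For $k\ge k_0$ we then have $\tau_{k+1}\le\frac25\tau_k$. Moreover, for $x\in B_{1/2}$ with $x_2=c_0s>0$, we have $z_k(x_1,-x_2)<0$ and
$$\Big|z_k(x)-\tfrac{c_0}2\big(s^2-(s-\tau_k)^2\big)\Big|\le10^{-3}c_0\max(s,\tau_k)^2.$$
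This has two consequences.

(a) If $|s-\tau_k|\le\tau_k/4$ for some $k\ge k_0$, then $\gamma(x)=z_k(x)$. Indeed, $z_k(x)>0$, and $(s-\tau_j)^2-(s-\tau_k)^2\ge0.06\max(\tau_j,\tau_k)^2$ for all $j\ne k$.

(b) Otherwise, $|s-\tau_k|\ge\frac15\max(s,\tau_k)$ for all $k\ge k_0$, and hence $\gamma(x)\le0.49\,c_0s^2$.

*Step 4: A lower bound by duality.* Given $q>2$, fix $\varepsilon>0$ with $2+5\varepsilon<\min(q,7/3)$. It suffices to prove $\Phi(w)\ge t^q$ for all $w$ as in Lemma 4.1 with $\|w\|_\infty\le\varepsilon$ and $t$ sufficiently small.

Put $\omega=-w_0\in[0,\varepsilon]$ and $\tau=\int\partial_2h\,d\nu$. Since $|\tau-\partial_2h(0)|\le Crt$ with an absolute constant $C$, Lemma 4.1 shows that $|\tau|$ is comparable to $t$, provided $r$ was chosen small. By symmetry we may assume $\tau>0$. We also have $l(v_o)=\tau+O(t^{4/3})$.

For a measure $\mu\ge0$ supported in $B_{1/8}$, let $D=d+S^*(\mu-\bar\mu)$. Then (4.1) can be written as
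$$\Phi(w)=\int_\Omega(-D\omega+dw_1)\,dx+\int h\,d(\mu-\bar\mu)-\int Sw\,d\mu+\tfrac12Q(w).\tag{6.3}$$
Using feasibility, $dw_1\ge0$, Lemma 4.1 and (6.1), we get
$$\Phi(w)\ge\int_\Omega\big(\tfrac12\omega^2-D\omega\big)dx+\int h\,d(\mu-\bar\mu)-\int\gamma\,d\mu-\tfrac\vartheta2\tau^2-Ct^{7/3}.\tag{6.4}$$

Denote by $\sigma^{[s]}$ the translate of a measure $\sigma$ by $ic_0s$. Suppose first that $s=\tau$ falls under (b), and take $\mu=4\pi\nu^{[\tau]}$. The regular part of the Green function contributes $O(\tau)$ to $D$ in $B_{3/4}$. Therefore $D\le-1+C\tau\le0$ there. Moreover,
$$\int h\,d(\mu-\bar\mu)=\vartheta\tau^2+O(t^3),\qquad\int\gamma\,d\mu\le0.49\,\vartheta\tau^2.$$
Now (6.4) gives $\Phi(w)\ge\vartheta\tau^2/100-Ct^{7/3}\ge t^q$ for small $t$.

*Step 5: The case $|\tau-\tau_k|\le\tau_k/4$.* We take $\mu=2\pi\big(\nu_k^{[\tau_k]}+\nu^{[\tau]}\big)$. By (a), $\gamma=z_k$ on the support of $\mu$.

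Let $\phi$ be harmonic in $B_{3/4}$, with $|\phi|\le1$. Its Taylor polynomial of degree $2k-1$ approximates it on $B_{1/8}$ with error $O(6^{-2k})=O(\tau_k^2)$. Exactness of the quadrature rule therefore yields
$$\int\phi\,d(\mu-\bar\mu)=\tfrac\vartheta2(\tau_k+\tau)\int\partial_2\phi\,d\nu+O(\tau_k^2).\tag{6.5}$$
Applying this to the regular part of the Green function, we obtain in $B_{3/4}$
$$D=\Psi_k+U_\nu(\cdot-ic_0\tau)-U_0+O(\tau_k).$$
For large $k$, it follows that
$$D\le0\ \text{ in }B_{3/4}\setminus E_k,\qquad D=\Psi_k+O(\tau_k^{1/2})\ \text{ on }E_k.\tag{6.6}$$

From (6.4) and (6.5), we get
$$\Phi(w)\ge\int_\Omega\big(\tfrac12\omega^2-D\omega\big)dx+\tfrac\vartheta2\tau\tau_k-\int\gamma\,d\mu-Ct^{7/3}.$$
The identity (6.3) also holds for $W_k$. Its harmonic part $h_k=S(W_k+\omega_k)$ satisfies $\|h_k\|_\infty\le C\tau_k$ and $\int\partial_2h_k\,d\nu=\tau_k+O(\tau_k^{3/2})$. With (4.4) and (6.5), this gives
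$$-\tau_k^3=\Phi(W_k)=\int_\Omega\big(\tfrac12\omega_k^2-D\omega_k\big)dx+\tfrac\vartheta2\tau\tau_k-\int\gamma\,d\mu+O(\tau_k^{5/2}).$$
Subtracting these two relations, we arrive at
$$\Phi(w)\ge\int_{B_{3/4}}\Big[\tfrac12(\omega-\omega_k)^2+(\omega_k-D)(\omega-\omega_k)\Big]dx-Ct^{7/3}.$$

Outside $E_k$ we have $\omega_k=0$, so the integrand is nonnegative by (6.6). On $E_k$, the projection property gives $(\omega_k-\Psi_k)(\omega-\omega_k)\ge0$. Hence the integrand there is at least $\frac12(\omega-\omega_k)^2-C\tau_k^{1/2}$.

Finally, $\omega_k-\omega\ge\varepsilon$ on $\{\Psi_k\ge2\varepsilon\}$. By (6.2) and $|E_k|\le\tau_k^2$,
$$\Phi(w)\ge\tfrac12\varepsilon^2\tau_k^{2+5\varepsilon}-Ct^{7/3}\ge t^q$$
for small $t$, since $\tau_k$ is comparable to $t$. □

Quadratic growth implies growth of every higher order. Theorems 3.1, 5.1 and 6.1 therefore give the following classification.

**Corollary 6.2.** *Let $n\in\{2,3\}$ and $q\ge1$. Growth of order $q$ in $L^\infty$ implies growth of order $q$ in $L^2$ for all problems satisfying (A1)–(A4) if and only if $q<2$ or $q=n=2$. In all other cases, it does not even imply local optimality in $L^2$.*

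## References

[1] T. Bayen, J.F. Bonnans and F.J. Silva, Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations. *Trans. Amer. Math. Soc.* **366** (2014) 2063–2087.

[2] H. Brezis and L. Nirenberg, $H^1$ versus $C^1$ local minimizers. *C. R. Acad. Sci. Paris Sér. I Math.* **317** (1993) 465–472.

[3] E. Casas, J.C. de los Reyes and F. Tröltzsch, Sufficient second order optimality conditions for semilinear control problems with pointwise state constraints. *SIAM J. Optim.* **19** (2008) 616–643.

[4] E. Casas, M. Mateos and B. Vexler, New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM: COCV* **20** (2014) 803–822.

[5] E. Casas and F. Tröltzsch, Recent advances in the analysis of pointwise state-constrained elliptic optimal control problems. *ESAIM: COCV* **16** (2010) 581–600.

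[6] E. Casas and F. Tröltzsch, Second order analysis for optimal control problems: improving results expected from abstract theory. *SIAM J. Optim.* **22** (2012) 261–279.

[7] C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.* **28** (2018) 2097–2130.

[8] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Second edition, Springer-Verlag, Berlin (1983).

[9] H. Kawasaki, An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. *Math. Programming* **41** (1988) 73–96.

[10] G. Stampacchia, Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier (Grenoble)* **15** (1965) 189–258.

[11] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton (1970).
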